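\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\wid}{width}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Performative Reinforcement Learning with Arbitrary Policy Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative reinforcement learning the deployed policy changes the rewards and transitions, and a policy is stable if it is optimal in the environment it creates. Mandal, Triantafyllou and Radanovic asked when a stable policy exists under general function approximation. We give an exact worst-case criterion, and show that every policy class with fewer parameters than decision states violates it. Our main result is that, for every policy class, the failure is rare when the response is weak. Suppose the rewards and transition logits are perturbed once by Gaussian noise of a small size $\sigma$. Then, with high probability, an exactly stable policy exists and repeated retraining converges to it at a linear rate. We need no regularizer, no convexity and no bound on the size of the class. With $S$ states, $A$ actions and a fixed discount factor, the sensitivity may be of order $\sigma/\sqrt{\log(SA)}$, and this order is optimal. Past this threshold we show that a small ensemble of policies is exactly stable. For fixed transitions we prove matching lower bounds for every finite class, in terms of its Gaussian width.
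\end{abstract}

\section{Introduction}
A recommender system changes the habits of its users, and an autonomous vehicle changes the behavior of nearby drivers. Mandal, Triantafyllou and Radanovic~\cite{MTR23} modeled such effects by a Markov decision process (MDP) whose rewards and transitions respond to the deployed policy. They studied whether a learner who keeps retraining on the current environment reaches a \emph{performatively stable} policy, one that retraining has no reason to change.

Their analysis makes the retraining step a contraction, and it needs two things to do so. The learner must optimize over all tabular policies, so that the feasible occupancy measures form a convex set. The learner must also add a regularizer whose weight grows polynomially with the number of states. A learner that trains a neural network on the actual return meets neither requirement. Its optimal policy can jump when the environment moves slightly, so even the existence of a stable policy is in doubt. The conclusion of~\cite{MTR23} asks for the conditions under which a fixed point exists with general function approximation, and also asks about the unregularized objective.

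\textbf{Our Contributions}: We let the learner optimize the unregularized return over an arbitrary closed set $\Pi$ of policies. We write $\eps$ for the sensitivity of the environment.
\begin{itemize}
\item We characterize existence in the worst case (Theorem~\ref{thm:worst}). Consider any class with fewer parameters than there are states at which it makes a choice. For every $\eps>0$ there is an environment in which this class has no stable policy.
\item We then perturb the environment once, by Gaussian noise of size $\sigma$. For every class and every response map, with probability at least $1-p$, a stable policy exists and repeated retraining converges to it linearly from every starting point (Theorem~\ref{thm:main}). For tabular responses and $\sigma\le1/\sqrt{\log(2SA/p)}$, the condition is
\[
\eps\ \le\ c\,p\cdot\min\Big\{(1-\gamma)^2,\ \frac{\sigma(1-\gamma)^{3/2}}{\sqrt{\log(2SA)}}\Big\},
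\]
where $\gamma$ is the discount factor and $c$ is an absolute constant. It does not involve $\Pi$.
\item On the same event, any static learning algorithm with error $\eta$ reaches stability gap $O(\eta)$ in $O(\log(1/\eta))$ rounds (Theorem~\ref{thm:inexact}). The stable policy is also within $O(\eps^2)$ of the performative optimum in $\Pi$ (Theorem~\ref{thm:opt}).
\item When $\eps/\sigma$ is too large for a single policy to be stable, an ensemble whose size is linear in $\eps/\sigma$ is exactly stable (Theorem~\ref{thm:ensemble}). For fixed transitions and every finite class, we give lower bounds that match the failure probability and, up to the effective dimension of the class, the ensemble size (Theorem~\ref{thm:lower}).
\end{itemize}
Our guarantees count rounds of retraining. We do not claim that optimizing over $\Pi$ in a fixed MDP is computationally easy.

\textbf{Our Techniques}: It is familiar that noise separates the best element of a finite set from the second best. Two things prevent us from using this fact.
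\begin{itemize}
\item A continuous class has no second best element, and its retraining map can have a dense set of discontinuities. In place of a margin we use \emph{contact points}: environments at which a paraboloid touches the optimal value function from above. Retraining is Lipschitz between a contact point and any other environment, and this one-point property is enough for convergence.
\item The environment at a fixed point depends on the noise through the learner's own choice, so it is not Gaussian. We therefore argue backwards. Each contact point is a fixed point for exactly one value of the noise. We show that this assignment is injective and loses little Gaussian volume. The loss is governed by a Gaussian width and by the nuclear norm of the Hessian of the return. A martingale argument bounds that norm independently of the number of states.
\end{itemize}

\textbf{Related Work:} Performative prediction is due to Perdomo et al.~\cite{PZMH20}. The model of~\cite{MTR23} has been extended to gradually shifting environments~\cite{RTMR24} and to linear MDPs~\cite{MR25}. The latter is the closest work on function approximation. It restricts the model, but keeps all policies and a regularizer. Chen and Huang~\cite{CH25} reach a performatively optimal policy when a regularizer dominates the shift. In supervised learning, \cite{MMG23} treats neural predictors with a loss that is strongly convex in the predictions, and \cite{LW24} finds approximate stationary points of non-convex losses. Finding stable points is PPAD-hard in the worst case~\cite{ACP+26}. Farina and Perdomo~\cite{FP26} and Mandal~\cite{Man26} obtain approximate stability guarantees for mixtures without Lipschitz assumptions. There the environment responds to each sampled member, whereas for our ensembles it responds to the aggregate occupancy. We know of no earlier result that gives exact stability and convergence of unregularized retraining for an arbitrary class.

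\textbf{Stochastic Games with Restricted Policies}: Bowling and Veloso~\cite{BV04} showed that equilibria exist when each player's class is convex state by state, and that ordinary convexity is not enough. The existence half of Theorem~\ref{thm:worst} is the Kakutani argument used there and in~\cite{MTR23}. Its second part shows that counterexamples exist for every class with too few parameters.

\textbf{Other related work:} Our perturbation model is smoothed analysis~\cite{ST04}, and the margin argument for finite sets is the isolation lemma~\cite{MVV87,BV06}. Attias et al.~\cite{ADD+25} study smoothed fixed points of continuous maps on a convex domain, where existence is not an issue. Random linear terms also stabilize non-convex online learning~\cite{SN20}, against losses that do not depend on the noise. Measuring the contact set of paraboloids is the method of the Alexandrov--Bakelman--Pucci estimate and of Jensen's lemma~\cite{Jen88,CC95}. For ensembles we use Minty's parametrization~\cite{Min62}, which \cite{DL11} applied to generic convex programs, and Vitale's bound on the Wills functional~\cite{Vit96}. Our lower bound uses the degrees-of-freedom identity of~\cite{MW00}.

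\section{Model}\label{sec:model}
We consider MDPs with $S$ states, $A$ actions, starting distribution $\rho$ and discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. Vector norms are Euclidean. A \emph{policy class} $\Pi$ is any nonempty closed set of stationary policies, such as the policies of a neural network with bounded weights. The occupancy measure of $\pi$ under a transition kernel $P$ is $d^\pi_P(s,a)=\sum_{t\ge0}\gamma^t\Pro(s_t=s,a_t=a)$. Its value in $M=(r,P)$ is $V^\pi_M=\ip{r}{d^\pi_P}$.

As in~\cite{MTR23}, the environment is a \emph{response map} $d\mapsto M(d)=(r_d,P_d)$ on the set $\mathcal D=\{d\ge0:\sum_{s,a}d(s,a)=H\}$.

\textbf{Solution Concepts}: We call a pair $(\pi,d)$ with $\pi\in\Pi$ \emph{consistent} if $d=d^\pi_{P_d}$. Its performative value is $V^\pi_{M(d)}$.
\begin{definition}[Stable Policy]
A policy $\pi$ is stable in $\Pi$ if, for some $d$, the pair $(\pi,d)$ is consistent and $\pi\in\argmax_{\pi'\in\Pi}V^{\pi'}_{M(d)}$.
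\end{definition}
\begin{definition}[Stable Ensemble]
An ensemble is a finitely supported distribution $\nu$ on $\Pi$, from which one member is drawn at the start of each episode. It is stable if, for some $d$, we have $d=\E_{\pi\sim\nu}d^\pi_{P_d}$ and every member maximizes $V^\pi_{M(d)}$ over $\Pi$.
\end{definition}

\textbf{Example}: Take one state, let $\Pi$ be the $A\ge2$ deterministic policies, and let $r_d(a)=b_a-\eps d(a)$ with $\eps>0$. Action $a$ is stable exactly when $b_a$ exceeds all other entries of $b$ by at least $\eps H$. If $b=0$, no policy is stable and the only stable ensemble has $A$ members. If $b$ is Gaussian and $\eps$ is small, a stable policy usually exists.

Both halves of this example extend to general classes. We begin with the first. Let $K_P=\{d^\pi_P:\pi\in\Pi\}$ and $\Pi_s=\{\pi(\cdot|s):\pi\in\Pi\}$, and let $\dim$ denote affine dimension. A \emph{decision state} is a state with $|\Pi_s|>1$.

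\begin{theorem}\label{thm:worst}
Suppose $\rho$ has full support.
\begin{itemize}
\item[(a)] Let $\mathcal P$ be a set of kernels. If $K_P$ is convex for all $P\in\mathcal P$, then every continuous response map with kernels in $\mathcal P$ has a stable policy. Otherwise, for every $\eps>0$, some response map with a fixed kernel in $\mathcal P$ and $\norm{r_d-r_{d'}}\le\eps\norm{d-d'}$ has none.
\item[(b)] If $K_P$ is convex for all kernels $P$, then $\Pi$ is convex and $\dim\Pi=\sum_s\dim\Pi_s$. In particular, if $\Pi$ is a Lipschitz image of a subset of $\R^m$ and has more than $m$ decision states, then some $K_P$ is not convex.
\end{itemize}
\end{theorem}
All proofs are in the appendix. The theorem shows that no bound on the sensitivity can guarantee existence under function approximation. We therefore ask how common the bad environments are.

\textbf{Smoothed Environments}: Fix a reference MDP $(\bar r,\bar P)$ and features $\phi(s,a)\in\R^{D_1}$ and $\chi(s,a,s')\in\R^{D_2}$ of norm at most one. Let $D=D_1+D_2$. Each $\omega=(u,v)\in\R^D$ defines an MDP $M_\omega$ by
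\[
r_u(s,a)=\bar r(s,a)+\ip{u}{\phi(s,a)},\qquad P_v(s'|s,a)\propto\bar P(s'|s,a)\,e^{\ip{v}{\chi(s,a,s')}}.
\]
We write $V^\pi_\omega$ for the value in $M_\omega$, and $x^\pi_\omega=\sum_{s,a}d^\pi_{P_v}(s,a)\phi(s,a)$ for the \emph{feature occupancy}. Note that $\norm{x^\pi_\omega}\le H$. The features describe the environment only. They need not be known to the learner or related to $\Pi$.

\begin{assumption}\label{asn}
The response map is $M(d)=M_{g(x)}$, where $x=\sum_{s,a}d(s,a)\phi(s,a)$ and $g:\R^{D_1}\to\R^D$ is $\eps$-Lipschitz for some $\eps>0$. The rewards of every $M_{g(x)}$ lie in $[-1,1]$.
\end{assumption}

The \emph{smoothed} response map is $d\mapsto M_{g(x)+\sigma\xi}$, where $\sigma>0$ and $\xi\sim N(0,I_D)$. An adversary may choose $\Pi$, the reference MDP, the features and $g$. The vector $\xi$ is then drawn once and stays fixed. From now on, stability refers to the smoothed map.

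With one-hot features $x=d$, and smoothing adds independent noise to each reward and each transition logit. This covers any $(\eps_r,\eps_p)$-sensitive map of~\cite{MTR23} with rewards in $[-1,1]$ whose kernels have a common support and nonzero entries at least $p_{\min}$. Indeed, take $\bar r=0$, let $\bar P$ be uniform on the support, and let $g(d)=(r_d,\log P_d)$ on the support. Extend $g$ by projecting onto $\mathcal D$. Then $\eps=\eps_r+\eps_p/p_{\min}$ works.

Our bounds depend on the features through a single number,
\[
w=\E\,m(\xi),\qquad\text{where}\quad m(u,v)=\max_{s,a,s'}\max\big\{|\ip{u}{\phi(s,a)}|,\ |\ip{v}{\chi(s,a,s')}|\big\}.
\]
We always have $w\le\min\{\sqrt D,\sqrt{2\ln(4S^2A)}\}$. For a failure probability $p\in(0,1)$ we set
\begin{equation}\label{eq:par}
R=2+\sigma\big(w+\sqrt{2\ln(2/p)}\big),\qquad\kappa=5RH^2,\qquad B=2RH^{3/2},\qquad\Gamma=\kappa+\frac{Bw}{\sigma}.
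\end{equation}
When $D_2=0$ we say that the \emph{transitions are fixed}. Then $x^\pi$ does not depend on $\omega$, and the bound on the rewards is not needed. All our theorems then hold with the sharper values
\begin{equation}\label{eq:parfixed}
\kappa=0,\qquad B=H,\qquad\Gamma=\frac{W(\Pi)}{\sigma},\qquad\text{where}\quad W(\Pi)=\E\max_{\pi\in\Pi}\ip{\xi}{x^\pi}\le Hw.
\end{equation}
We exclude the trivial case $W(\Pi)=0$.

\section{Convergence of Repeated Retraining}\label{sec:conv}
The learner starts from any $x_0$ with $\norm{x_0}\le H$. In round $t$ it faces the MDP $M_{\omega_t}$ and chooses a best policy in its class:
\begin{equation}\label{eq:rr}
\omega_t=g(x_t)+\sigma\xi,\qquad\pi_{t+1}\in\argmax_{\pi\in\Pi}V^\pi_{\omega_t},\qquad x_{t+1}=x^{\pi_{t+1}}_{\omega_t}.
\end{equation}
With one-hot features and the class of all policies, this is the repeated optimization of~\cite{MTR23} with the regularizer removed.

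\begin{theorem}\label{thm:main}
Let $\Pi$ be any policy class. Suppose Assumption~\ref{asn} holds and $\theta:=48\eps\Gamma/p\le1/2$. Then there is an event $\mathcal E$ of probability at least $1-p$ on which the following hold.
\begin{itemize}
\item[(a)] There is a stable policy $\pi_S\in\Pi$, and all stable policies have the same feature occupancy $x_S$.
\item[(b)] For every starting point and every way of breaking ties, the iterates~\eqref{eq:rr} satisfy
\[
\norm{x_t-x_S}\le2H\theta^t\qquad\forall t\ge0.
\]
\end{itemize}
\end{theorem}

\textbf{Proof Sketch}: Let $U(\omega)=\max_{\pi\in\Pi}V^\pi_\omega$ and $\mu=p/(8\Gamma)$.
\begin{itemize}
\item The feature occupancy of an optimal policy is part of the gradient of $U$. Suppose a paraboloid of curvature $1/\mu$ touches $U$ from above at $\omega^*$. Then moving to any $\omega$ changes the optimal feature occupancy by at most $6\norm{\omega-\omega^*}/\mu$. So a fixed point that is also a contact point attracts every trajectory.
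\item Lowering the paraboloid with axis $z$ onto the graph of $U$ produces a contact point $\omega$ with $z=\omega-\mu\nabla U(\omega)$. Every $z$ arises in this way.
\item That contact point is a fixed point when the noise equals $\omega-g(x^\pi_\omega)$, for $\pi$ optimal at $\omega$. This map is injective on the contact set. Comparing it with the map onto $z$ shows that its image has probability $1-O(\mu\Gamma)$.
\end{itemize}

For comparison, Theorem~1 of~\cite{MTR23} asks for a regularization weight above $12S^{3/2}(2\eps_r+5S\eps_p)/(1-\gamma)^4$, and its limit is stable for the regularized objective. That is a worst-case statement about the class of all policies. By Theorem~\ref{thm:worst}, the guarantee of Theorem~\ref{thm:main} cannot hold in the worst case.

\subsection{Inexact Retraining and Finite Samples}
A learner that works from data, or with an approximate optimizer, solves~\eqref{eq:rr} only up to some error. Such errors do not accumulate, even if they are chosen with knowledge of $\xi$.

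\begin{theorem}\label{thm:inexact}
Under the hypotheses of Theorem~\ref{thm:main} and on the event $\mathcal E$, let $\pi_{t+1}$ in~\eqref{eq:rr} be any policy in $\Pi$ with $V^{\pi_{t+1}}_{\omega_t}\ge V^{\pi_S}_{\omega_t}-\eta$. Then for all $t\ge1$,
\[
\norm{x_t-x_S}\le2^{1-t}H+12\sqrt{\frac{\eta\Gamma}{p}},\qquad
\max_{\pi\in\Pi}V^\pi_{\omega_t}-V^{\pi_t}_{\omega_t}\le8\eta+4^{-t}\,\frac{pH^2}{\Gamma}.
\]
\end{theorem}

The last left-hand side is the \emph{stability gap} of $\pi_t$, and its bound has no floor that depends on $\eps$. The theorem reduces performative learning to static learning. Suppose a static algorithm returns an $\eta$-optimal member of $\Pi$ from $n$ samples, with failure probability $p/T$. Running it for $T=O(\log(2+H^2/(\eta\Gamma)))$ rounds gives gap at most $9\eta$ from $nT$ samples, with probability at least $1-2p$. The algorithm only has to compete with the single policy $\pi_S$. Whatever coverage it needs for this must hold in each round, and the reduction needs no more.

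\subsection{Approximating the Performative Optimum}
A response of sensitivity $\eps$ can change the value of a policy by order $\eps$. The price of ignoring the response is typically of second order.

\begin{theorem}\label{thm:opt}
Under the hypotheses of Theorem~\ref{thm:main} and on the event $\mathcal E$, no consistent pair has a performative value that exceeds that of $\pi_S$ by more than $10\eps^2B^2\Gamma/p$.
\end{theorem}

\textbf{Proof Sketch}: At a contact point, a policy that moves the gradient of the value by $\ell$ loses at least $\mu\ell^2/4$ in the stable environment. It gains only $O(\eps B\ell)$ through the response.

\subsection{Beyond the Threshold}
Theorem~\ref{thm:main} needs $\eps\Gamma$ to be small. When it is large, the same quantity bounds the number of policies over which the learner must randomize.

\begin{theorem}\label{thm:ensemble}
Let $\Pi$ be any policy class, and suppose Assumption~\ref{asn} holds with $\eps\kappa\le1/6$. A stable ensemble always exists. With probability at least $1-p$, every stable ensemble has the same feature occupancy as a stable ensemble with at most
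\[
1+11\,\eps\Gamma+\ln(2/p)
\]
members.
\end{theorem}

The hypothesis allows $\eps/\sigma$ to be arbitrarily large, and for fixed transitions it allows any $\eps$. In the example of Section~\ref{sec:model}, smoothing reduces the number of members from $A$ to $O(1+\eps H\sqrt{\log A}/\sigma)$ at constant $p$.

\textbf{Proof Sketch}: Suppose the gradients of the optimal policies at $\omega$ span $k$ affine dimensions. Then $k+1$ members suffice. Along these $k$ directions the ensemble can move while $\omega$ stays fixed, so the noise that makes it stable moves at speed only $\eps$. This puts a factor $(\eps/\mu)^k$ into a Jacobian, and with $\mu=e\eps$ it gives an exponential tail for $k$.

\subsection{Matching Lower Bounds}
For fixed transitions, the Gaussian width is the right parameter for every finite class.

\begin{theorem}\label{thm:lower}
Let the transitions be fixed, let $\bar r=0$, and let $\Pi$ be finite. Let $L$ be the diameter of $\{x^\pi:\pi\in\Pi\}$ and put $\beta=\min\{\eps\Gamma,\ W(\Pi)^2/L^2\}$. There is an $\eps$-Lipschitz $g$ for which
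\begin{itemize}
\item[(a)] a stable policy exists with probability at most $e^{-\beta/2}$, and
\item[(b)] the smallest stable ensemble has at least $1+\beta/2$ members in expectation.
\end{itemize}
\end{theorem}

The effective dimension $W(\Pi)^2/L^2$ is always at least $1/9$. Together with Theorem~\ref{thm:main}, this shows that the largest probability of non-existence over $\eps$-Lipschitz responses is
\[
\Theta\big(\min\{1,\ \eps W(\Pi)/\sigma\}\big),
\]
with absolute constants. For the class in Section~\ref{sec:model} we have $W(\Pi)=\Theta(H\sqrt{\log A})$ and $L=\sqrt2H$. So the factor $\sqrt{\log(SA)}$ in our threshold cannot be removed.

\section{Conclusion}
Function approximation destroys stability in the worst case, however weak the response. After a small perturbation of the environment, a weak response is enough for existence, uniqueness and fast convergence with every policy class and without regularization.

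Several questions remain. We have no efficient algorithm for the ensembles of Theorem~\ref{thm:ensemble}. Our lower bounds concern fixed transitions, so the powers of $H$ in~\eqref{eq:par} may not be optimal. We also do not know whether noise in the rewards alone is enough when the transitions respond.

\appendix
\section{Missing Proofs}
We write $\norm{\cdot}_*$ for the nuclear norm, $f$ for the density of $\sigma\xi$, and $\wid(K)=\E\sup_{y\in K}\ip{\xi}{y}$ for bounded $K\subset\R^D$. Restricting the supremum to two points shows that $\operatorname{diam}K\le3\wid(K)$. We use the following published facts.
\begin{itemize}
\item \emph{Gaussian concentration}~\cite{BLM13}. If $h$ is $L$-Lipschitz, then $\E e^{\tau(h(\xi)-\E h(\xi))}\le e^{\tau^2L^2/2}$ for all real $\tau$. Hence $\Pro(h(\xi)>\E h(\xi)+L\tau)\le e^{-\tau^2/2}$ for $\tau>0$.
\item \emph{Sudakov--Fernique}~\cite{Ver18}. If $G$ is $L$-Lipschitz, then $\wid(G(K))\le L\wid(K)$.
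\item \emph{Vitale's inequality}~\cite{Vit96}. For bounded $K$, $\E\exp\big(\sup_{y\in K}[\ip{\xi}{y}-\norm{y}^2/2]\big)\le e^{\wid(K)}$.
\item \emph{Area formula}~\cite{EG15}. A Lipschitz map $T:\R^D\to\R^D$ is differentiable almost everywhere, and $\int h\,|\det\nabla T|=\int\sum_{z\in T^{-1}(b)}h(z)\,db$ for every Borel $h\ge0$.
\end{itemize}

\subsection{Proof of the Worst-Case Criterion (Theorem~\ref{thm:worst})}
\begin{proof}
(a) Suppose $K_P$ is convex for all $P\in\mathcal P$. The correspondence $d\mapsto\argmax_{d'\in K_{P_d}}\ip{r_d}{d'}$ on $\mathcal D$ has nonempty convex values. Its graph is closed, because $\Pi$ is compact and $d^\pi_P$ is continuous in $(\pi,P)$. Kakutani's theorem gives a fixed point, and hence a stable policy.

Now suppose $K_P$ is not convex, and choose $\bar d\in\conv K_P\setminus K_P$. Let $P_d=P$ and $r_d=\eps(\bar d-d)$. Every consistent pair has $d\in K_P$, and
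\[
\max_{d'\in K_P}\ip{r_d}{d'-d}\ge\ip{r_d}{\bar d-d}=\eps\norm{\bar d-d}^2>0.
\]
So no policy is stable.

(b) If $P(\cdot|s,a)=\rho$ for all $(s,a)$, then $d^\pi_P(s,a)=H\rho(s)\pi(a|s)$. Thus $\Pi$ is convex. The dimension formula is trivial for $S=1$, so let $S\ge2$. Let $\mathcal L$ be the span of $\Pi-\Pi$. It is enough to show that, for all $\pi,\pi'\in\Pi$ and every state $s_1$, the vector that equals $\pi'-\pi$ at $s_1$ and vanishes elsewhere lies in $\mathcal L$.

We may assume that $\pi'(a_1|s_1)>\pi(a_1|s_1)$ for some $a_1$. Let $\rho^-$ be $\rho$ conditioned on $s\ne s_1$. Let $P$ send $(s_1,a_1)$ to $s_1$, and every other pair to $\rho^-$. The state occupancy of $\pi$ is
\[
d(s_1)=\frac{\rho(s_1)}{1-\gamma\pi(a_1|s_1)},\qquad d(s)=(H-d(s_1))\rho^-(s)\quad(s\ne s_1),
\]
and the state occupancy $d'$ of $\pi'$ has the same form, with $d'(s_1)>d(s_1)$. By convexity of $K_P$, some $\pi''\in\Pi$ has occupancy measure $(d^\pi_P+d^{\pi'}_P)/2$. Every state has positive mass, so
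\[
(\pi''-\pi)(\cdot|s)=c_s\,(\pi'-\pi)(\cdot|s),\qquad c_s=\frac{d'(s)}{d(s)+d'(s)}.
\]
Here $c_{s_1}>1/2$, while all other $c_s$ equal one number $c<1/2$. So $(\pi''-\pi)-c(\pi'-\pi)\in\mathcal L$ is a nonzero multiple of the required vector.

Finally, a Lipschitz image of a subset of $\R^m$ has Hausdorff dimension at most $m$. For a convex set this equals the affine dimension, and $\sum_s\dim\Pi_s$ is at least the number of decision states.
\end{proof}

\subsection{Proof of Convergence of Repeated Retraining (Theorem~\ref{thm:main})}
Lemma~\ref{lem:smooth} below provides a function $F(\pi,\omega)$ with uniformly bounded derivatives that, on a likely event, agrees with $V^\pi_\omega$ in every environment the learner can induce. Let $\psi=\nabla_\omega F$. We regard $g$ as an $\eps$-Lipschitz function on $\R^D$ that reads only the first $D_1$ coordinates.

We call $(\pi^*,\omega^*)$ a \emph{$\mu$-contact pair} if, with $y^*=\psi(\pi^*,\omega^*)$,
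\begin{equation}\label{eq:contact}
F(\pi,\omega^*+h)\le F(\pi^*,\omega^*)+\ip{y^*}{h}+\frac{\norm h^2}{2\mu}\qquad\forall\pi\in\Pi,\ h\in\R^D.
\end{equation}
Taking $h=0$ shows that $\pi^*$ maximizes $F(\cdot,\omega^*)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu=p/(8\Gamma)$. Then $\theta=6\eps/\mu$, so $\mu\ge12\eps$. Also $\mu\kappa\le1$ and $4\mu\Gamma=p/2$. Let $\mathcal E$ be the intersection of the events of Lemmas~\ref{lem:smooth} and~\ref{lem:measure}. It has probability at least $1-p$. On it there is a $\mu$-contact pair with $\omega^*=g(y^*)+\sigma\xi$.

Let $\pi_S=\pi^*$, and let $x_S$ be the first $D_1$ coordinates of $y^*$. By Lemma~\ref{lem:smooth}(c), $x_S=x^{\pi_S}_{\omega^*}$ and $\pi_S$ maximizes $V^\pi_{\omega^*}$. So $\pi_S$ is stable.

In round $t$ we have $\norm{\omega_t-\omega^*}\le\eps\norm{x_t-x_S}$ and $F(\pi_{t+1},\omega_t)\ge F(\pi^*,\omega_t)$. Lemma~\ref{lem:contact}(b) with $\eta=0$ gives
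\[
\norm{x_{t+1}-x_S}\le\norm{\psi(\pi_{t+1},\omega_t)-y^*}\le\frac{6}{\mu}\norm{\omega_t-\omega^*}\le\theta\norm{x_t-x_S}.
\]
Since $\norm{x_0-x_S}\le2H$, this proves (b). Any stable policy yields a constant trajectory of~\eqref{eq:rr}, so its feature occupancy is $x_S$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is a function $F:\Pi\times\R^D\to\R$, twice continuously differentiable in $\omega$, such that $F$ and $\psi=\nabla_\omega F$ are jointly continuous and the following hold.
\begin{itemize}
\item[(a)] $\norm\psi\le B$ and $\norm{\nabla^2_\omega F}_*\le\kappa$ everywhere.
\item[(b)] The set $\Psi=\psi(\Pi\times\R^D)$ and its width $W=\wid(\Psi)$ satisfy $\kappa+W/\sigma\le\Gamma$.
\item[(c)] There is an event $\mathcal E_0$ of probability at least $1-p/2$ on which, for all $\pi$ and all $\omega$ of the form $g(x)+\sigma\xi$, we have $F(\pi,\omega)=V^\pi_\omega$ and the first $D_1$ coordinates of $\psi(\pi,\omega)$ are $x^\pi_\omega$.
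\end{itemize}
\end{lemma}
\begin{proof}
For fixed transitions take $F=V$. It is affine in $\omega$ with gradient $x^\pi$, so all claims hold with the values~\eqref{eq:parfixed}.

In general we clip the rewards. Let $c$ be the odd function with $c(r)=r$ on $[0,R]$ and $c(r)=R+\tanh(r-R)$ for $r>R$. It is $C^2$, with $|c|\le R+1$, $|c'|\le1$ and $|c''|\le1$. Define
\[
F=\sum_{t\ge0}\gamma^tF_t,\qquad F_t(\pi,\omega)=\E\big[c(r_u(s_t,a_t))\big],
\]
where the trajectory follows $\pi$ and $P_v$. Each $F_t$ is a finite sum over histories, polynomial in $\pi$ and $C^2$ in $\omega$.

Write $\chi_k=\chi(s_k,a_k,s_{k+1})$, and let $C_k$ be its covariance given $(s_k,a_k)$. Then $\operatorname{tr}C_k\le1$. The log-likelihood of the first $t$ transitions has $v$-gradient $Z_t=\sum_{k<t}(\chi_k-\E[\chi_k|s_k,a_k])$ and $v$-Hessian $-\sum_{k<t}C_k$. Since $Z_t$ is a martingale, for every $\zeta=(\zeta_u,\zeta_v)\in\R^D$ we have
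\[
\E\norm{Z_t}^2\le t,\qquad\E\ip{\zeta_v}{Z_t}^2\le t\,m(\zeta)^2.
\]
With $c,c',c''$ and $\phi$ evaluated at time $t$, the derivatives are $\nabla_uF_t=\E[c'\phi]$, $\nabla_vF_t=\E[cZ_t]$ and
\[
\nabla^2_{uu}F_t=\E[c''\phi\phi^\top],\qquad\nabla^2_{uv}F_t=\E[c'\phi Z_t^\top],\qquad\nabla^2_{vv}F_t=\E\Big[c\Big(Z_tZ_t^\top-\sum_{k<t}C_k\Big)\Big].
\]
It follows that
\[
|\ip{\zeta}{\nabla F_t}|\le\big(1+(R+1)\sqrt t\big)m(\zeta),\qquad\norm{\nabla^2F_t}_*\le1+2\sqrt t+2(R+1)t.
\]
We have $\sum_t\gamma^tt\le H^2$ and, by Cauchy--Schwarz, $\sum_t\gamma^t\sqrt t\le H^{3/2}$. So the series and its first two derivatives converge uniformly, which gives the continuity claims. Using $R\ge2$,
\[
|\ip{\zeta}{\psi}|\le(R+2)H^{3/2}m(\zeta)\le B\,m(\zeta),\qquad\norm{\nabla^2F}_*\le(2R+5)H^2\le\kappa.
\]
Since $m(\zeta)\le\norm\zeta$, this proves (a). Taking $\zeta=\xi$ gives $W\le Bw$, which is (b).

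For (c), let $\mathcal E_0=\{m(\xi)\le w+\sqrt{2\ln(2/p)}\}$. The function $m$ is $1$-Lipschitz, so $\Pro(\mathcal E_0)\ge1-p/2$. On $\mathcal E_0$ all rewards of $M_{g(x)+\sigma\xi}$ have absolute value at most $R-1$. There $c$ is the identity and $c'=1$.
\end{proof}

\begin{lemma}\label{lem:contact}
Let $(\pi^*,\omega^*)$ be a $\mu$-contact pair with $\mu\kappa\le1$. For $\pi\in\Pi$ put $\Delta=F(\pi^*,\omega^*)-F(\pi,\omega^*)$ and $\ell=\norm{\psi(\pi,\omega^*)-y^*}$.
\begin{itemize}
\item[(a)] $\Delta\ge\mu\ell^2/4$.
\item[(b)] If $F(\pi,\omega^*+h)\ge F(\pi^*,\omega^*+h)-\eta$ with $\eta\ge0$, then $\Delta\le\eta+\ell\norm h+\norm h^2/\mu$, and
\[
\ell\le\frac{5\norm h}{\mu}+2\sqrt{\frac\eta\mu},\qquad\norm{\psi(\pi,\omega^*+h)-y^*}\le\frac{6\norm h}{\mu}+2\sqrt{\frac\eta\mu}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
The Hessian of $F$ has operator norm at most $\kappa\le1/\mu$, so for every $h$,
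\begin{equation}\label{eq:taylor}
\big|F(\pi,\omega^*+h)-F(\pi,\omega^*)-\ip{\psi(\pi,\omega^*)}{h}\big|\le\frac{\norm h^2}{2\mu}.
\end{equation}
Combining this with~\eqref{eq:contact} gives $\Delta\ge\ip{\psi(\pi,\omega^*)-y^*}{h}-\norm h^2/\mu$. Maximizing over $h$ proves (a).

For (b), applying~\eqref{eq:taylor} to $\pi$ and to $\pi^*$ gives the bound on $\Delta$. With (a), it rearranges to
\[
\big(\ell-2\norm h/\mu\big)^2\le4\eta/\mu+8\norm h^2/\mu^2.
\]
This gives the bound on $\ell$, because $2+\sqrt8\le5$. The last bound follows since $\psi(\pi,\cdot)$ is $(1/\mu)$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $\mu\ge12\eps$ and $4\mu\Gamma\le1$. With probability at least $1-4\mu\Gamma$, there is a $\mu$-contact pair with $\omega^*=g(\psi(\pi^*,\omega^*))+\sigma\xi$.
\end{lemma}
\begin{proof}
Note that $\mu\kappa\le1/4$. We first treat a finite class $\{\pi_1,\dots,\pi_n\}\subseteq\Pi$, with contact pairs defined relative to it. We keep the set $\Psi$ of the whole class. Write $\psi_i=\psi(\pi_i,\cdot)$, and let $\mathcal C_i$ be the closed set of $\omega$ for which $(\pi_i,\omega)$ is a $\mu$-contact pair. Define the Lipschitz maps
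\[
Q_i(\omega)=\omega-\mu\psi_i(\omega),\qquad T_i(\omega)=\omega-g(\psi_i(\omega)).
\]
By Lemma~\ref{lem:contact}(a), $\psi_i=\psi_j$ on $\mathcal C_i\cap\mathcal C_j$. So these maps combine into maps $Q$ and $T$ on $\mathcal C=\bigcup_i\mathcal C_i$. We must bound $\Pro(\sigma\xi\in T(\mathcal C))$ from below.

\emph{Step 1: $Q$ maps $\mathcal C$ onto $\R^D$.} Fix $z$. Since $\psi$ is bounded, $F(\pi_i,\omega)-\norm{\omega-z}^2/(2\mu)$ attains its maximum over $(i,\omega)$. At a maximizer $(i,\omega^*)$ we have $\mu\psi_i(\omega^*)=\omega^*-z$. Expanding the square shows that maximality is exactly~\eqref{eq:contact}. So $\omega^*\in\mathcal C_i$ and $Q(\omega^*)=z$.

\emph{Step 2: $T$ is injective on $\mathcal C$.} Let $\omega\in\mathcal C_i$ and $\omega'\in\mathcal C_j$. The policy $\pi_j$ is optimal at $\omega'$, so Lemma~\ref{lem:contact}(b) gives $\norm{\psi_j(\omega')-\psi_i(\omega)}\le6\norm{\omega'-\omega}/\mu$. Since $6\eps/\mu\le1/2$, we get $\norm{T(\omega')-T(\omega)}\ge\norm{\omega'-\omega}/2$.

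\emph{Step 3: Jacobians.} Let $N=\nabla^2F(\pi_i,\omega)$. Then $|\det\nabla Q_i|=|\det(I-\mu N)|\le e^{\mu\kappa}$. Wherever $g\circ\psi_i$ has a derivative $J$, we have $\norm{Jh}\le\eps\norm{Nh}$ for all $h$. Hence the singular values of $J$ are at most $\eps$ times those of $N$, and $\norm J_*\le\eps\kappa\le1/48$. The eigenvalues $\lambda_j$ of $J$ satisfy $\sum_j|\lambda_j|\le\norm J_*$. Therefore, almost everywhere,
\[
|\det\nabla T_i|\ge\prod_j(1-|\lambda_j|)\ge e^{-2\eps\kappa}.
\]

\emph{Step 4: Change of variables.} Let $G(y)=\mu y-g(y)$, so that $T_i=Q_i+G\circ\psi_i$. Put $\underline f(z)=\inf_{y\in\Psi}f(z+G(y))$, so that $f\circ T_i\ge\underline f\circ Q_i$. Let $\mathcal C_i'=\mathcal C_i\setminus\bigcup_{j<i}\mathcal C_j$. We apply the area formula twice, first with Step 2 and then with Step 1:
\begin{align*}
\Pro(\sigma\xi\in T(\mathcal C))&=\sum_i\int_{\mathcal C_i'}(f\circ T_i)\,|\det\nabla T_i|\\
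&\ge e^{-(\mu+2\eps)\kappa}\sum_i\int_{\mathcal C_i'}(\underline f\circ Q_i)\,|\det\nabla Q_i|\ \ge\ e^{-(\mu+2\eps)\kappa}\int_{\R^D}\underline f.
\end{align*}
Fix $y_0\in\Psi$, and let $K=(G(\Psi)-G(y_0))/\sigma$ and $\alpha=(\mu+\eps)W/\sigma$. Note that $\alpha\le1/3$. By Sudakov--Fernique, $\wid(K)\le\alpha$. Since $0\in K$, every point of $K$ has norm at most $3\alpha$. Substituting $z=\sigma\xi-G(y_0)$ and using Jensen's inequality,
\[
\int\underline f=\E\exp\Big(-\sup_{y\in K}\big[\ip{\xi}{y}+\norm y^2/2\big]\Big)\ge e^{-\alpha-9\alpha^2/2}\ge e^{-3\alpha}.
\]
So the failure probability is at most $(\mu+2\eps)\kappa+3\alpha\le4\mu\Gamma$, whatever the value of $n$.

\emph{Step 5: General classes.} Take finite sets $\Pi^1\subseteq\Pi^2\subseteq\cdots$ whose union is dense in $\Pi$. Let $\mathcal G_n$ be the set $T(\mathcal C)$ for $\Pi^n$; it is a countable union of compact sets. By the reverse Fatou lemma, with probability at least $1-4\mu\Gamma$ the vector $\sigma\xi$ lies in infinitely many $\mathcal G_n$. For these $n$ there is a contact pair $(\pi^n,\omega^n)$ relative to $\Pi^n$ with $\omega^n=g(\psi(\pi^n,\omega^n))+\sigma\xi$. The $\omega^n$ are bounded and $\Pi$ is compact, so a subsequence converges to some $(\pi^*,\omega^*)$. By continuity the limit satisfies the same equation, and it satisfies~\eqref{eq:contact} for all $\pi\in\bigcup_n\Pi^n$. By density it satisfies~\eqref{eq:contact} for all $\pi\in\Pi$.
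\end{proof}

\subsection{Proof of Convergence with Inexact Retraining (Theorem~\ref{thm:inexact})}
\begin{proof}
Keep $\mu=p/(8\Gamma)$ and the contact pair from the proof of Theorem~\ref{thm:main}, and put $h_t=\omega_t-\omega^*$. Lemma~\ref{lem:contact}(b) gives $\norm{x_{t+1}-x_S}\le\frac12\norm{x_t-x_S}+2\sqrt{\eta/\mu}$. Hence
\[
\norm{x_t-x_S}\le E_t:=2^{1-t}H+4\sqrt{\eta/\mu},
\]
which implies the first claim.

Fix $t\ge1$ and write $E=E_{t-1}$. Both $\norm{h_{t-1}}$ and $\norm{h_t}$ are at most $\mu E/12$. Let $\Delta$ and $\ell$ be as in Lemma~\ref{lem:contact} for $\pi=\pi_t$. Part (b) with $h=h_{t-1}$ gives $\ell\le5E/12+E/2\le E$ and $\Delta\le\eta+\mu E^2/12+\mu E^2/144$. By~\eqref{eq:contact} and~\eqref{eq:taylor} with $h=h_t$,
\[
\max_{\pi\in\Pi}F(\pi,\omega_t)-F(\pi_t,\omega_t)\le\Delta+\ell\norm{h_t}+\frac{\norm{h_t}^2}{\mu}\le\eta+\frac{\mu E^2}{5}.
\]
Finally $E^2\le32\cdot4^{-t}H^2+32\eta/\mu$. So the gap is at most $8\eta+8\mu H^24^{-t}$, as claimed.
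\end{proof}

\subsection{Proof of Approximate Optimality (Theorem~\ref{thm:opt})}
\begin{proof}
Consider a consistent pair with policy $\pi$, feature occupancy $x$ and environment $\omega=g(x)+\sigma\xi$. Let $h=\omega-\omega^*$, and let $\ell$ be as in Lemma~\ref{lem:contact}. Then
\[
\norm h\le\eps\norm{\psi(\pi,\omega)-y^*}\le\eps\ell+\eps\kappa\norm h.
\]
Since $\eps\kappa\le1/12$, we get $\norm h\le\frac{12}{11}\eps\ell$. By Lemmas~\ref{lem:smooth}(a) and~\ref{lem:contact}(a),
\[
F(\pi,\omega)-F(\pi^*,\omega^*)\le B\norm h-\frac{\mu\ell^2}{4}\le\Big(\frac{12}{11}\Big)^2\frac{\eps^2B^2}{\mu}\le\frac{10\eps^2B^2\Gamma}{p}.\qedhere
\]
\end{proof}

\subsection{Proof of the Bound on Ensembles (Theorem~\ref{thm:ensemble})}
\begin{proof}
For existence, send each $x$ in the ball of radius $H$ to the convex hull of the feature occupancies of the policies that are optimal at $g(x)+\sigma\xi$. This correspondence is upper hemicontinuous with nonempty compact convex values. Kakutani's theorem gives a fixed point, which is a stable ensemble.

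For the size bound, take $F$ from Lemma~\ref{lem:smooth} and let $\mu=e\eps$. Then $\mu\kappa\le1/2$. Define
\[
Y(\omega)=\conv\Big\{\psi(\pi,\omega):\pi\in\argmax_{\Pi}F(\cdot,\omega)\Big\},\qquad k(\omega)=\dim Y(\omega).
\]
The graph of $Y$ is closed, so each set $\{k\ge j\}$ is a countable union of compact sets and $k$ is Borel. The function
\[
\Phi(\omega)=\max_{\pi\in\Pi}\big[\mu F(\pi,\omega)+\tfrac12\norm\omega^2\big]
\]
is $\frac12$-strongly convex. By the formula for the subdifferential of a maximum over a compact set~\cite{HL01}, $\partial\Phi(\omega)=\omega+\mu Y(\omega)$. The conjugate $\Phi^*$ therefore has a $2$-Lipschitz gradient $\omega(z)=\nabla\Phi^*(z)$, and $\omega(z)=\omega$ exactly when $z\in\omega+\mu Y(\omega)$. Define the Lipschitz maps
\[
y(z)=\frac{z-\omega(z)}{\mu}\in Y(\omega(z)),\qquad T(z)=\omega(z)-g(y(z))=z-\mu y(z)-g(y(z)).
\]
Let $K=\{(\mu y+g(y))/\sigma:y\in\conv\Psi\}$. By Sudakov--Fernique, $\wid(K)\le(\mu+\eps)W/\sigma$. The area formula, Lemma~\ref{lem:jac} and Vitale's inequality give
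\begin{align*}
\E\sum_{z\in T^{-1}(\sigma\xi)}e^{k(\omega(z))}&=\int e^{k(\omega(z))}f(T(z))\,|\det\nabla T(z)|\,dz\ \le\ e^{4\mu\kappa}\int\sup_{y\in K}f(z-\sigma y)\,dz\\
&=e^{4\mu\kappa}\,\E\exp\Big(\sup_{y\in K}\big[\ip{\xi}{y}-\norm y^2/2\big]\Big)\ \le\ e^{4\mu\Gamma}\ \le\ e^{11\eps\Gamma}.
\end{align*}
By Markov's inequality, with probability at least $1-p/2$ every $z\in T^{-1}(\sigma\xi)$ has $k(\omega(z))\le11\eps\Gamma+\ln(2/p)$.

Suppose this event and $\mathcal E_0$ both hold. Let $\nu$ be a stable ensemble with environment $\omega$, and let $y=\E_\nu\psi(\pi,\omega)$. By Lemma~\ref{lem:smooth}(c), $y\in Y(\omega)$ and $\omega=g(y)+\sigma\xi$. So $z=\omega+\mu y$ satisfies $\omega(z)=\omega$ and $T(z)=\sigma\xi$. By Carath\'eodory's theorem, $y$ is an average of the gradients of at most $k(\omega)+1$ optimal policies. These form a stable ensemble with the same feature occupancy.
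\end{proof}

\begin{lemma}\label{lem:jac}
In the preceding proof, $|\det\nabla T(z)|\le e^{4\mu\kappa-k(\omega(z))}$ for almost every $z$.
\end{lemma}
\begin{proof}
At almost every $z$, both $T$ and $\omega(\cdot)$ are differentiable, and $J=\nabla^2\Phi^*(z)$ is symmetric and positive semidefinite. Fix such a $z$, and write $\omega=\omega(z)$ and $k=k(\omega)$. Let $\lambda_j\ge0$ be the eigenvalues of $J$, with orthonormal eigenvectors $q_j$.

First, at least $k$ eigenvalues vanish. Indeed, $\omega(\cdot)$ is constant on the $k$-dimensional convex set $\omega+\mu Y(\omega)$, which contains $z$. So $J$ annihilates every direction from $z$ into this set, and these directions span $k$ dimensions.

Second, $\sum_j(\lambda_j-1)_+\le2\mu\kappa$. To see this, choose an ensemble $\nu$ of maximizers of $F(\cdot,\omega)$ with $\E_\nu\psi(\pi,\omega)=y(z)$. The function $\Phi_\nu=\mu\,\E_\nu F(\pi,\cdot)+\frac12\norm\cdot^2$ is $C^2$ and strongly convex. It satisfies $\Phi_\nu\le\Phi$, $\Phi_\nu(\omega)=\Phi(\omega)$ and $\nabla\Phi_\nu(\omega)=z$. Hence $\Phi^*\le\Phi_\nu^*$, with equality at $z$. Comparing second derivatives at $z$ gives
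\[
J\preceq(I+\mu N)^{-1},\qquad N=\E_\nu\nabla^2F(\pi,\omega),\qquad\norm N_*\le\kappa.
\]
Each eigenvalue $n$ of $N$ has $\mu|n|\le1/2$, and so $(1+\mu n)^{-1}-1\le2\mu|n|$. The claim follows from the monotonicity of ordered eigenvalues.

Since $\nabla y=(I-J)/\mu$ and $g$ is $\eps$-Lipschitz,
\[
\norm{\nabla T(z)\,q_j}\le\lambda_j+\frac{\eps}{\mu}|1-\lambda_j|.
\]
The right side equals $1/e$ if $\lambda_j=0$. It is at most $1$ if $\lambda_j\le1$, and at most $e^{2(\lambda_j-1)}$ otherwise. Hadamard's inequality bounds $|\det\nabla T(z)|$ by the product of these numbers.
\end{proof}

\subsection{Proof of the Lower Bounds (Theorem~\ref{thm:lower})}
\begin{proof}
Let $K=\{x^\pi:\pi\in\Pi\}$, fix $\bar x\in K$, and write $W=W(\Pi)$. Put $\tau=\min\{\eps/\sigma,W/L^2\}$, so that $\tau W=\beta$ and $\tau^2L^2\le\beta$. Take $g(x)=-\sigma\tau(x-\bar x)$. When the feature occupancy is $x$, the value of $\pi$ is $\sigma\ip{\xi-\tau(x-\bar x)}{x^\pi}$. The function $h(\xi)=\max_{x\in K}\ip{\xi}{x-\bar x}$ is $L$-Lipschitz and has mean $W$.

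(a) For $x\in K$, let $N_x$ be the cone of vectors $\zeta$ for which $x$ maximizes $\ip{\zeta}{\cdot}$ over $K$. These cones partition $\R^D$ up to a null set. A policy with feature occupancy $x$ is stable exactly when $\xi\in N_x+\tau(x-\bar x)$. By translating the Gaussian density, the probability that some policy is stable is at most
\[
\sum_{x\in K}\E\Big[\mathbf 1\{\xi\in N_x\}\,e^{-\tau\ip{\xi}{x-\bar x}-\tau^2\norm{x-\bar x}^2/2}\Big]\le\E e^{-\tau h(\xi)}\le e^{-\tau W+\tau^2L^2/2}\le e^{-\beta/2}.
\]

(b) The feature occupancy $x$ of a stable ensemble maximizes $\ip{\xi-\tau(x-\bar x)}{\cdot}$ over $\conv K$. This says that $x=x(\xi)$ is the Euclidean projection of $\bar x+\xi/\tau$ onto $\conv K$. Let $k(\xi)$ be the dimension of the face whose relative interior contains $x(\xi)$.

Near almost every $\xi$, the projection agrees with the orthogonal projection onto the affine hull of that face. So $\operatorname{div}x(\xi)=k(\xi)/\tau$, and Gaussian integration by parts gives $\E k=\tau\,\E\ip{\xi}{x(\xi)-\bar x}$. The point $x(\xi)$ maximizes $\ip{\xi}{x-\bar x}-\tau\norm{x-\bar x}^2/2$ over $\conv K$, so $\ip{\xi}{x(\xi)-\bar x}\ge h(\xi)-\tau L^2/2$. Hence $\E k\ge\tau W-\tau^2L^2/2\ge\beta/2$.

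Finally, the orthogonal projection of $\bar x+\xi/\tau$ onto the affine hull of a $k$-dimensional face has a density there. So it almost surely avoids the finitely many convex hulls of $k$ or fewer points of $K$. There are finitely many faces, so almost surely every stable ensemble has at least $k(\xi)+1$ members.
\end{proof}

\end{document}
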